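\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\body}{body}
\DeclareMathOperator{\level}{level}

\title{Estimating Rule Utility with Optimal Path Budgets\\ and Degree-free Running Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rule miner SPECTRUM of Feldstein, Phillips and Tsamoura ranks logical theories by a utility that it estimates from sampled paths. Its main guarantee uses a number of paths proportional to $\Delta^{2D}$, where $\Delta$ is the maximum degree of the data and $D$ is the mining depth. We reduce this factor to $\Delta^{D-1}$ for closed rules, which include all chain rules, and to at most $\Delta^{D+1}$ in general. For each fixed $D\ge3$, our bounds for frequent rules are optimal up to a constant among all algorithms that explore the data locally. We then show that an algorithm which reads all $m$ facts needs no degree bound. For $D\le3$, the depth used in practice, utility can be estimated in time linear in $m$. For longer closed rules with binary heads that pass SPECTRUM's precision filter, the time is $\tilde O(m^{5/4})$ with four variables and $\tilde O(m^{4/3})$ with any larger fixed number. Both exponents are optimal for combinatorial algorithms under the Boolean matrix multiplication conjecture.
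\end{abstract}

\section{Introduction}

\paragraph{Motivation.} A structure learner has to score many candidate rules, and exact scores are expensive on large databases. Feldstein, Phillips and Tsamoura \cite{spectrum} score a theory by its \emph{utility}, a combination of precision and recall, and estimate it from paths in the datagraph $(V,E)$. Their main theorem \cite[Thm.~5.1]{spectrum} assumes Zipfian pattern frequencies and a theory built from the $M$ most frequent patterns. In its precise form \cite[App.~C.3]{spectrum}, it states that
\begin{equation}\label{eq:old}
N=\frac{9L\,\Delta^{2D}MH}{\eps^2|V|}
\end{equation}
paths per node give relative root-mean-square error $\eps$. Here $D$ is the mining depth, $L=2D+1$ is the maximum rule length, $H$ is the normalising constant of the Zipf law, and $\Delta$ is the maximum degree.

\paragraph{Limitations of the existing guarantee.} The asymptotic statement in \cite{spectrum} treats $\Delta^{2D}$ as a constant. At the default depth $D=3$, one entity of degree $1000$ makes this factor $10^{18}$. Thus \eqref{eq:old} does not give linear time on data with large hubs. In addition, the recall estimator behind \eqref{eq:old} uses the exact number of ground patterns that entail each sampled fact, and the budget does not include the cost of finding that number.

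\paragraph{Contributions.} We use only one consequence of the Zipf hypothesis, namely that every rule pattern has frequency at least $q=1/(MH)$.
\begin{enumerate}[leftmargin=*]
\item \emph{Fewer paths.} We replace $\Delta^{2D}$ in \eqref{eq:old} by $\Delta^{D-1}$ for closed rules and by at most $\Delta^{D+1}$ for all rules (Thm.~\ref{thm:paths}). The estimator needs no exact pattern counts. For knowledge graphs at depth three, $\Delta^6$ becomes $\Delta^2$.
\item \emph{A matching lower bound.} For fixed $D\ge3$, no local algorithm has a better dependence on the degree, the frequency, the error or the failure probability (Thm.~\ref{thm:lower}). This bound is unconditional.
\item \emph{Degree-free running times.} When all $m$ facts may be read, we remove $\Delta$ altogether (Thm.~\ref{thm:time}). The exponent of $m$ is $1$, $5/4$ or $4/3$, according to whether the longest cycle in a rule has length at most three, exactly four, or at least five. The last two cases need binary heads and a weak lower bound on precision, and their exponents are conditionally optimal for combinatorial algorithms (Thm.~\ref{thm:bmm}).
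\end{enumerate}

\section{Related Work}

\paragraph{Rule mining with guarantees.} The closest work is \cite{spectrum}, which builds on the random-walk analysis of PRISM \cite{prism}. We take the utility, the rule shapes and the notion of frequency from it, and know of no later improvement of \eqref{eq:old}. AMIE~3 \cite{amie} computes support and confidence exactly. Sampling bounds for association rules \cite{ru} concern transactions, which can be drawn directly.

\paragraph{Subgraph counting.} Precision is a ratio of subgraph counts. Such counts can be estimated from local queries \cite{elrs,akk}, and with fast matrix multiplication when the graph is given \cite{tetek,cev24}. Related estimators exist for joins with projection \cite{chenyi,huhuang}. Recall is different: it sums the logarithm of a separate count for each fact. Computing these counts exactly is at least as hard as finding a directed $\ell$-cycle, for which the classical combinatorial bound is $O(m^{2-1/\lceil\ell/2\rceil})$ \cite{ayz97}.

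We borrow several tools from this literature. They are rejection sampling against a degree bound \cite{olken}, colour-coding \cite{ayz95}, splitting by degree \cite{ayz97}, and uniform sampling from chain joins \cite{zhao}. Sampling rows and columns at all dyadic rates with a fixed product is due to Dell, Lapinskas and Meeks \cite{dlm} and to Censor-Hillel, Even and Vassilevska Williams \cite{cev24,cev25}. Lemma~\ref{lem:rect} is a weighted two-dimensional variant of their technique. Unbalanced triangle detection is also the source of hardness in \cite{cev24,diamonds}.

\paragraph{Concave statistics.} Cohen \cite{cohen} and Cohen and Geri \cite{cohengeri} sketch concave functions of frequencies, including $\ln(1+x)$, by writing them as mixtures of hitting probabilities. Their sketches process every element of a stream. Lemma~\ref{lem:batch} uses a discrete form of this idea, based on Fisher's logarithmic series \cite{fisher}, in a setting where the elements can only be sampled.

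\section{Preliminaries}

\paragraph{Databases.} A database consists of $m$ unary and binary facts over a set $V$ of $n$ constants. Every constant occurs in a fact, so $n\le2m$. Constants are nodes and binary facts are labelled directed edges. A fact $p(x,x)$ counts as unary. We write $\deg(x)$ for the number of binary facts that contain $x$, and $\Delta\ge2$ for an integer upper bound on it. We put $\bar d=\min(2m/n,\,n)\ge1$.

\paragraph{Groundings.} A \emph{grounding} of a conjunction $\varphi$ assigns distinct constants to its variables so that every atom becomes a fact. The resulting set of facts is a \emph{ground pattern}; it is a copy of $\varphi$ in the datagraph. Let $g(\varphi)$ be the number of groundings. Dividing it by the number of automorphisms of $\varphi$ gives the number of ground patterns. We identify a rule $\rho$ with the conjunction of its body and head, its \emph{rule pattern}.

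\paragraph{Rule shapes.} Let $D\ge2$. Rules are constant-free and have at most $L=2D+1$ atoms, at most $D$ of them binary. The body is connected and contains every variable. Ignoring directions, a rule is
\begin{itemize}[leftmargin=*]
\item \emph{open} if its binary atoms form a path with at least one edge, which forces a unary head;
\item \emph{closed} if its binary atoms form a cycle on at least three variables, or it has two variables and at least two binary atoms, or it has one variable.
\end{itemize}
Unary atoms may be placed anywhere. We consider only these shapes, which include all those in \cite[Sec.~5, App.~G]{spectrum}. The \emph{chain rule} on $k\ge3$ variables is the closed rule
\[
p_1(X_0,X_1)\wedge\dots\wedge p_{k-1}(X_{k-2},X_{k-1})\to h(X_0,X_{k-1}).
\]

\paragraph{Access to the data.} A \emph{local} algorithm knows $V$, $\Delta$ and the number of facts of each predicate. One query returns the degree and unary facts of a node, or the $i$-th binary fact of a node, or the facts between two nodes. For running times we assume constant-time arithmetic, hashing and uniform random numbers.

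An estimate $\hat X$ of $X>0$ is \emph{$\eps$-uncertain} if $\E(\hat X-X)^2\le\eps^2X^2$. By Minkowski's inequality, a positively weighted sum of $\eps$-uncertain estimates is $\eps$-uncertain, however they depend on each other.

\section{Rule Utility}

We recall the definitions of \cite{spectrum}. The \emph{precision} $P(\rho)$ is the number of ground patterns of $\rho$ divided by that of $\body\rho$. The \emph{symmetry factor} $S(\rho)\le L$ counts the copies of the body in the rule pattern. The \emph{prior} $B(\rho)\ge1/m$ is the share of the head predicate among the facts with the same argument types.

For a fact $f$, let $d_\rho(f)$ be the number of ground patterns of $\rho$ that come from groundings sending the head to $f$. There are $\sigma_\rho d_\rho(f)$ such groundings, where $\sigma_\rho$ is the number of automorphisms of $\rho$ that fix the head.

\begin{definition}
For a theory $\T$, let $\T_\alpha$ be its rules with head predicate $\alpha$, and let $C_\alpha$ be the geometric mean of $e^{-\mathrm{length}(\rho)}$ over $\T_\alpha$. The \textbf{recall} of $\T_\alpha$ and the \textbf{utility} of $\T$ are
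\[
R(\T_\alpha)=\sum_f\ln\Big(1+\sum_{\rho\in\T_\alpha}d_\rho(f)\Big),\qquad
U(\T)=\sum_\alpha\sum_{\rho\in\T_\alpha}\frac{P(\rho)S(\rho)}{B(\rho)}\,R(\T_\alpha)\,C_\alpha .
\]
\end{definition}

Hence there are coefficients $a_\rho>0$, determined by $\T$ and the number of facts of each predicate, with
\begin{equation}\label{eq:U}
U(\T)=\sum_\alpha\sum_{\rho\in\T_\alpha}a_\rho\,\frac{g(\rho)}{g(\body\rho)}\,R(\T_\alpha).
\end{equation}

A \emph{random trail} starts at a uniform node. It repeatedly leaves the current node along a uniformly chosen unused binary fact, in either direction, and stops if there is none. For a ground pattern $\theta$ with $j$ binary facts, let $\lambda(\theta)$ be the probability that the first $j$ steps use exactly these facts. For $j=0$ put $\lambda(\theta)=1/n$.

\begin{definition}
The \textbf{frequency} of a conjunction is the sum of $\lambda(\theta)$ over its ground patterns. For $q\in(0,1]$, a theory is \textbf{$q$-frequent} if each of its rule patterns has frequency at least $q$.
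\end{definition}

Under the Zipf assumption (A1) of \cite{spectrum}, each of the $M$ most frequent patterns of a given length has frequency at least $1/(MH)$. So every theory covered by \eqref{eq:old} is $q$-frequent with $q=1/(MH)$. Our algorithms are given $q$, and use frequency only through the next lemma.

\begin{lemma}\label{lem:mass}
Let $\T_\alpha$ be a $q$-frequent set of $s\ge1$ rules with the same head predicate. Let $\beta=\Delta$, or let $\beta=1$ if all these rules are closed. Then, for every $\rho\in\T_\alpha$,
\[
g(\body\rho)\ge g(\rho)\ge\frac{qn}{4D}\qquad\text{and}\qquad R(\T_\alpha)\ge\frac{qn\ln(1+s\beta)}{4D\beta}.
\]
\end{lemma}

Intuitively, a trail is about equally likely to trace a given cycle from each of its nodes. One head fact can therefore account for only $O(D/n)$ of the frequency of a closed rule. The ground patterns of an open rule can instead all meet at a hub.

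\section{Estimating Utility}

\paragraph{Objective.} Given a $q$-frequent theory $\T$, estimate $U(\T)$ with relative error $\eps$.

\paragraph{Approach.} We estimate the factors in \eqref{eq:U} separately. The main difficulty is the recall, for which we give two estimators. The first uses local probes (Section~\ref{sec:batch}). The second uses the whole database and handles long cycles (Section~\ref{sec:rect}).

\subsection{Batch Sampling}\label{sec:batch}

Consider a finite set of \emph{anchors}. Anchor $a$ has $W_a\ge1$ \emph{probes}, and evaluating a probe $\omega$ reveals a weight $w(\omega)\in[0,s]$, where $s\ge1$. Let $d(a)$ be the total weight of the probes of $a$. In our applications, an anchor stands for a head fact and a probe is one attempt to extend it to a grounding.

Let $w^\circ=\min(1,w)$, and let $d^\circ(a)$ be the total of $w^\circ$ over the probes of $a$. The \emph{logarithmic series} law with parameter $W$ is
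\[
\Pr[J=j]=\frac{\tau^j}{j\ln(1+W)}\quad(j\ge1),\qquad\text{where }\tau=\frac W{1+W}.
\]

\begin{algorithm}[ht]
\caption{\textsc{BatchEstimate}($\nu$)}\label{alg:batch}
\begin{algorithmic}[1]
\State $X\gets0$
\For{each anchor $a$}
 \For{$\mathrm{Poisson}(\nu\ln(1+W_a))$ rounds}\Comment{Batches}
  \State draw $J$ from the logarithmic series law with parameter $W_a$
  \State evaluate $J$ independent uniform probes $\omega_1,\dots,\omega_J$ of $a$
  \State $X\gets X+1-\prod_i(1-w^\circ(\omega_i))$
 \EndFor
 \For{$\mathrm{Poisson}(\nu)$ rounds}\Comment{Sweeps}
  \State evaluate all probes of $a$, and set $X\gets X+\ln\frac{1+d(a)}{1+d^\circ(a)}$
 \EndFor
\EndFor
\State\Return $X/\nu$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:batch}
Let $R=\sum_a\ln(1+d(a))$ and $\nu>0$. The output of Alg.~\ref{alg:batch} has mean $R$ and variance at most $2\ln(1+s)R/\nu$. The expected number of evaluated probes is $2\nu\sum_aW_a$, and their choice does not depend on the weights.
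\end{lemma}

When all $W_a$ are equal, no pass over the anchors is needed. One draws the total numbers of batches and sweeps, and gives each a uniform anchor.

\subsection{Rectangle Sampling}\label{sec:rect}

For a binary head, the recall is the sum of the entries of a non-negative $n\times n$ matrix $G$. Its mass may be spread thinly or concentrated in a few rows or columns. Alg.~\ref{alg:rect} samples one rectangle of each shape, and counts each row only in the shape that suits it. For an integer $I\ge0$ and a row $x$ with sum $r_x$, let $\level(x)=\min\{I,\lfloor\log_2\max(1,r_x)\rfloor\}$.

\begin{algorithm}[ht]
\caption{\textsc{RectangleEstimate}($I$)}\label{alg:rect}
\begin{algorithmic}[1]
\State $X\gets0$
\For{$i=0,\dots,I$}
 \State keep each row with probability $2^{i-I}$ and each column with probability $2^{-i}$, independently
 \State evaluate the kept rectangle, and let $Y_i$ be the sum of its entries
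 \If{$Y_i>0$}
  \State draw an entry $(x,y)$ of the rectangle with probability $G_{xy}/Y_i$, and evaluate all of row $x$
  \State \textbf{if} $\level(x)=i$ \textbf{then} $X\gets X+2^IY_i$
 \EndIf
\EndFor
\State\Return $X$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rect}
If the entries of $G$ lie in $[0,\Lambda]$ and sum to $R$, then the output of Alg.~\ref{alg:rect} has mean $R$ and variance at most $(\Lambda+3)R(R+2^I)$.
\end{lemma}

\subsection{Theoretical Properties}

The lemmas above and the theorems below are proved in App.~\ref{app:proofs}.

\paragraph{Optimality.} For a theory with at most $s$ rules per head predicate, define
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}\Delta^{D-1}&\text{if all rules are closed},\\[2pt]
\Delta^{D+1}\,\dfrac{\ln(1+s)}{\ln(1+s\Delta)}&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}[Path budget]\label{thm:paths}
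Let $\T$ be $q$-frequent and $\eps\in(0,1]$. A local algorithm computes an $\eps$-uncertain estimate of $U(\T)$ from an expected $O(D\Gamma/(q\eps^2))$ paths of length at most $D$, with $O(D)$ queries per path. The constants are absolute. In particular, under the hypotheses of \eqref{eq:old}, an average of
\[
N=O\!\left(\frac{L\,\Gamma MH}{\eps^2|V|}\right)
\]
paths per node suffices.
\end{theorem}

\begin{remark}\label{rem:median}
The median of $O(\ln(2/\delta))$ runs at accuracy $\eps/2$ has relative error at most $\eps$ with probability $1-\delta$. The paths depend on $\T$ only through the parameters in the theorem. So $O(\ln(2|\mathcal F|/\delta))$ runs serve a whole family $\mathcal F$ of $q$-frequent theories, and a theory may then be selected from $\mathcal F$ using the same paths.
\end{remark}

\begin{theorem}[Local lower bound]\label{thm:lower}
For every $D\ge3$ there is $c>0$ with the following property. Let $\Delta\ge2$, $s\ge1$ and $q,\eps,\delta\in(0,c)$. For each case of \eqref{eq:Gamma} there are a theory $\T$ and a family of databases of maximum degree at most $\Delta$, in which all rule patterns and bodies of $\T$ have frequency at least $q$. Any local algorithm that estimates $U(\T)$ with relative error at most $\eps$ and probability $1-\delta$ on every member makes at least
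\[
c\,\frac{\Gamma\ln(1/\delta)}{q\eps^2}
\]
queries in expectation on some member. In the first case $\T$ is one chain rule. In the second it consists of $s$ open rules.
\end{theorem}

\paragraph{Complexity.} We now let the algorithm read the whole database. Call a closed rule \emph{long} if it has at least four variables.

\begin{theorem}[Degree-free running time]\label{thm:time}
Fix $D$. Let $\T$ be $q$-frequent, and let its closed rules have at most $\ell$ variables. Suppose that every long rule has a binary head and $P(\rho)\ge1/(Lm)$. For $\eps,\delta\in(0,1)$, one can estimate $U(\T)$ with relative error at most $\eps$ and probability $1-\delta$ in expected time
\[
O\!\left(\frac{|\T|\ln(2|\T|/\delta)}{q\eps^2}\cdot m\,\Phi\right),\qquad
\Phi=\begin{cases}1&\ell\le3,\\
\sqrt{\bar d}\;\eps^{-2}\ln^2(2m|\T|)&\ell=4,\\
\min(\bar d,\sqrt n)\,\eps^{-2}\ln^2(2m|\T|)&\ell\ge5.\end{cases}
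\]
Moreover, $\sqrt{\bar d}\le(2m)^{1/4}$ and $\min(\bar d,\sqrt n)\le(2m)^{1/3}$.
\end{theorem}

\begin{remark}
For $D\le3$ there are no long rules, so the hypotheses of \eqref{eq:old} alone give linear time, whatever the degrees. For larger $D$, SPECTRUM keeps only rules with $P(\rho)S(\rho)/B(\rho)>1$, and these satisfy $P(\rho)\ge1/(Lm)$. If $m=O(n)$, the bound is near-linear for every fixed $D$.
\end{remark}

The Boolean matrix multiplication conjecture states, in an equivalent form \cite{vww}, that no combinatorial algorithm detects a triangle in an $r$-vertex graph in time $O(r^{3-\eta})$ for any $\eta>0$. ``Combinatorial'' is the usual informal restriction that excludes fast matrix multiplication. Our algorithms and the following reduction obey it.

\begin{theorem}[Optimal exponents]\label{thm:bmm}
Let $\rho$ be the chain rule on $\ell$ variables, where $4\le\ell\le D$. Let $\xi=5/4$ if $\ell=4$ and $\xi=4/3$ otherwise, and let $0<\eta\le1/4$. Suppose that $U(\{\rho\})$ can be estimated with relative error $1/10$ and probability $2/3$ in expected time $O(m^{\xi-\eta})$, whenever $\{\rho\}$ is $\frac13$-frequent and $P(\rho)\ge1/(Lm)$. Then triangles in $r$-vertex graphs can be detected with probability $2/3$ in expected time $O(r^{3-\eta})$.
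\end{theorem}

\paragraph{Discussion.} Like \eqref{eq:old}, our results concern the evaluation of theories and not the search for the best one. Our paths come from a different sampler than SPECTRUM's, and we have not tested it experimentally. The lower bounds match the hypotheses of our upper bounds. We do not claim that their instances obey an exact Zipf law, or that those of Thm.~\ref{thm:bmm} pass the full precision filter.

\appendix
\section{Notation}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol&Meaning\\\midrule
$n$, $m$&Numbers of constants and of facts\\
$\Delta$; $\bar d$&Bound on the maximum degree; $\min(2m/n,n)$\\
$D$, $L$&Maximum numbers of binary atoms and of atoms in a rule\\
$\T$; $\T_\alpha$; $s$&Theory; its rules with head predicate $\alpha$; bound on $|\T_\alpha|$\\
$g(\varphi)$&Number of groundings of $\varphi$\\
$d_\rho(f)$; $\sigma_\rho$&Ground patterns of $\rho$ with head $f$; automorphisms fixing the head\\
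$q$; $\Gamma$&Lower bound on frequency; degree factor \eqref{eq:Gamma}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of the Theoretical Properties}\label{app:proofs}

We use repeatedly that $\ln(1+x)/x$ is decreasing for $x>0$.

\subsection{Frequency and Recall}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Let $\mu_\rho(f)$ be the sum of $n\lambda(\theta)$ over the $d_\rho(f)$ ground patterns with head $f$. We claim that
\begin{equation}\label{eq:mass}
\mu_\rho(f)\le4D\min(d_\rho(f),\beta).
\end{equation}
Let $x$ be the first argument of $f$. For closed rules it suffices to show $\mu_\rho(f)\le4D$, since $d_\rho(f)$ is an integer. For a rule with one variable, $\mu_\rho(f)\le1$.

\emph{Two variables and $j\ge2$ binary atoms.} Each ground pattern is determined by its other node $y$, and there are at most $\deg(x)/j$ choices of $y$. Trails starting at $x$ contribute at most $1$ in total. A trail starting at $y$ must move to $x$ and then take one of the other $j-1$ facts of the pattern. This has probability at most $(j-1)/(\deg(x)-1)\le j/\deg(x)$. Hence $\mu_\rho(f)\le2$.

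\emph{A cycle on $k\ge3$ variables.} Fix a cyclic order of the variables, and let a grounding have nodes $x_0=x,x_1,\dots,x_{k-1}$. A trail can trace it in $2k$ ways, so
\[
n\lambda(\theta)\le2k\prod_{i=0}^{k-1}\frac1{\deg(x_i)-1}\le4k\cdot\frac1{\deg(x_0)}\prod_{i=1}^{k-1}\frac1{\deg(x_i)-1}.
\]
The factor after $4k$ is the probability that a trail started at $x$ follows this grounding in order. These events are disjoint for different groundings, so $\mu_\rho(f)\le4k\le4D$.

\emph{Open rules.} For a grounding with nodes $x_0,\dots,x_j$ along the path,
\[
n\lambda(\theta)\le2\prod_{0<i<j}\frac1{\deg(x_i)-1}\le2.
\]
So $\mu_\rho(f)\le2d_\rho(f)$. Now sum the product over the groundings with head $f$, choosing their edges outwards from $x$. The first edge has at most $\Delta$ choices. Each of the other $j-1$ edges is chosen at a different interior node $x_i$, from at most $\deg(x_i)-1$ choices, which cancels the factor of that node. So $\mu_\rho(f)\le2\Delta$. This proves \eqref{eq:mass}.

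\emph{Conclusion.} Frequency gives $\sum_f\mu_\rho(f)\ge qn$, so $g(\rho)\ge\sum_fd_\rho(f)\ge qn/(4D)$. Every grounding of $\rho$ also grounds its body. Finally, write $d=\sum_\rho d_\rho$ and sum \eqref{eq:mass} over rules and facts:
\[
sqn\le4D\sum_f\min(d(f),s\beta)\le4D\,\frac{s\beta}{\ln(1+s\beta)}\sum_f\ln(1+d(f)).\qedhere
\]
\end{proof}

\subsection{The Two Estimators}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Fix an anchor and drop it from the notation. A batch adds a value in $[0,1]$ with mean
\[
\frac1{\ln(1+W)}\sum_{j\ge1}\frac{\tau^j}j\Big(1-\big(1-\tfrac{d^\circ}W\big)^j\Big)
=\frac1{\ln(1+W)}\ln\frac{1-\tau+\tau d^\circ/W}{1-\tau}=\frac{\ln(1+d^\circ)}{\ln(1+W)}.
\]
Since $d^\circ\le d\le sd^\circ$, a sweep adds a value in $[0,\ln s]$. The expected contribution of the anchor is $\nu\ln(1+d^\circ)+\nu\ln\frac{1+d}{1+d^\circ}=\nu\ln(1+d)$. Hence $\E X=\nu R$.

A sum of $\mathrm{Poisson}(\mu)$ independent copies of a variable $Y$ has variance $\mu\E Y^2$. Therefore $X$ has variance at most $\max(1,\ln s)\,\E X\le2\ln(1+s)\,\nu R$. Finally, $\E J=W/\ln(1+W)$, so the batches and the sweeps of an anchor each use $\nu W$ probes in expectation.
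\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
Let $X_i$ be the amount added in round $i$, and let $Y_i'$ be the part of $Y_i$ that lies in rows of level $i$. Given the rectangle, $X_i$ has mean $2^IY_i'$ and second moment $4^IY_iY_i'$. Each entry is kept with probability $2^{-I}$, so $\sum_i\E X_i=R$.

Let $c_y$ be the sum of column $y$. Given that $(x,y)$ is kept, $Y_i$ has mean at most $G_{xy}+2^{-i}r_x+2^{i-I}c_y+2^{-I}R$. Hence
\[
\E X_i^2\le\sum_{x:\,\level(x)=i}\ \sum_yG_{xy}\big(2^I\Lambda+2^{I-i}r_x+2^ic_y+R\big).
\]
A row of level $i$ has $2^i\le1+r_x$. It also has $2^{I-i}r_x\le2^{I+1}+R$, because $r_x<2^{i+1}$ if $i<I$, and $r_x\le R$ always. Moreover,
\[
\sum_{x,y}G_{xy}(1+r_x)c_y\le\sum_yc_y^2+\Lambda\sum_{x,y}r_xc_y\le(1+\Lambda)R^2.
\]
The rounds are independent, so the variance is at most $\sum_i\E X_i^2\le(\Lambda+2)2^IR+(\Lambda+3)R^2$.
\end{proof}

\subsection{Optimality}

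\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Let $(b,\beta)=(D-1,1)$ if all rules are closed, and $(b,\beta)=(D,\Delta)$ otherwise. Every rule has at most $b+1$ variables, and $\Gamma=\Delta^b\beta\ln(1+s)/\ln(1+s\beta)\ge\Delta^b$. Put $T=256D\Gamma/(q\eps^2)$.

\emph{Probes.} A probe is a tuple $(x,i_1,\dots,i_b)\in V\times\{1,\dots,\Delta\}^b$. It defines two paths from $x$. The forward path takes the $i_1$-th binary fact of $x$, then the $i_2$-th binary fact of the node reached, and so on. The backward path uses $i_b,i_{b-1},\dots$ instead. A path stops when the requested fact does not exist.

For each rule pattern, fix a spanning tree made of two arms that leave the first variable of the head. For a closed rule, let the second arm be empty, and let the first begin with the head if the head is binary. For each body, fix a spanning path as its only arm. A probe \emph{hits} a conjunction if its forward and backward paths begin with the predicates and directions of the two arms, and the resulting assignment is a grounding. Every binary atom outside the tree contains the root. So $O(D)$ queries per probe decide all hits.

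For a conjunction with $k$ variables, the arms use $k-1\le b$ different coordinates of the probe. Thus each grounding is produced by exactly $\Delta^{b+1-k}$ probes.

\emph{Counts.} Draw $\mathrm{Poisson}(T)$ uniform probes for the rule patterns, and an independent such sample for the bodies. The number $X$ of hits of a conjunction $\varphi$ is Poisson. By Lemma~\ref{lem:mass}, its mean is
\[
\mu=\frac{Tg(\varphi)}{n\Delta^{k-1}}\ge\frac{Tq}{4D\Delta^b}\ge\frac{64}{\eps^2}.
\]
Estimate $g(\rho)$ by $n\Delta^{k-1}X/T$. The relative mean-square error is $1/\mu$.

Estimate $1/g(\body\rho)$ by $T/(n\Delta^{k-1}(X+1))$. We have $\E\frac\mu{X+1}=1-e^{-\mu}$ and $\E\frac1{(X+1)\cdots(X+j)}\le\mu^{-j}$. Also,
\[
\frac1{(X+1)^2}\le\frac1{(X+1)(X+2)}+\frac3{(X+1)(X+2)(X+3)}.
\]
Hence $\E\big(\frac\mu{X+1}-1\big)^2\le3/\mu+2e^{-\mu}\le4/\mu$. Both estimates are $\eps/4$-uncertain.

\emph{Recall.} Let the anchor of a probe be $x$ for unary heads, and $(x,i_1)$ for binary heads. For a head predicate $\alpha$, give probe $\omega$ the weight
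\[
w(\omega)=\sum_{\rho\in\T_\alpha}\frac{\mathbf 1[\omega\text{ hits }\rho]}{\sigma_\rho\,\Delta^{b+1-k_\rho}}\in[0,s_\alpha],
\]
where $k_\rho$ is the number of variables of $\rho$ and $s_\alpha=|\T_\alpha|$. Each fact $f$ of predicate $\alpha$ has its own anchor, of total weight $\sum_\rho d_\rho(f)$. All other anchors have weight zero.

Run Alg.~\ref{alg:batch} with $\nu=T/(n\Delta^b)$ and fresh randomness. One choice of probes serves all heads of the same arity. By Lemmas~\ref{lem:batch} and~\ref{lem:mass}, the estimate of $R(\T_\alpha)$ is unbiased, with relative variance at most
\[
\frac{8D\Delta^b\beta}{Tq}\cdot\frac{\ln(1+s_\alpha)}{\ln(1+s_\alpha\beta)}\le\frac{8D\Gamma}{Tq}\le\frac{\eps^2}{16}.
\]
Here we used that $\ln(1+s)/\ln(1+s\beta)$ is non-decreasing in $s$. Indeed, the derivative of its logarithm with respect to $\ln s$ is $\psi(s)-\psi(s\beta)$, where $\psi(x)=x/((1+x)\ln(1+x))$ is decreasing.

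\emph{Utility.} Each term of \eqref{eq:U} is estimated by $a_\rho$ times a product of three independent $\eps/4$-uncertain estimates. Expanding the product and using independence, its relative root-mean-square error is at most $(1+\eps/4)^3-1\le\eps$. So the sum is $\eps$-uncertain. We use at most $6T$ probes in expectation, and each has two paths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We bound the cost of an abstract testing problem, and then embed it in a database in two ways.

\emph{Hidden marks.} Let $\eta=6\eps\le1/4$ and $t=\lceil2\ln(2/\delta)/\eta^2\rceil$. There are $t$ groups, each with $K$ positions. Each position has one \emph{live} and one \emph{dead} cell. Independently in each group, a uniform position is chosen and one of its two cells is marked. The marked cell is live with probability $\frac12+\eta$ under one hypothesis, and $\frac12-\eta$ under the other. A query reveals both cells of a position. We may assume that no query is repeated.

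Suppose that a test errs with probability at most $2\delta$ under each hypothesis. Let it make $Q$ queries and find $F$ marks, and take expectations under the first hypothesis. While fewer than $K/2$ positions of a group have been queried, a new query finds its mark with conditional probability at most $2/K$. At most $2Q/K$ groups receive $K/2$ queries or more. Hence $\E F\le4\E Q/K$.

The hypotheses differ only in whether a found mark is live. By the chain rule, the Kullback--Leibler divergence between the two transcripts is
\[
\mathrm{KL}=\E F\cdot2\eta\ln\frac{1+2\eta}{1-2\eta}\le16\eta^2\,\E F.
\]
The Bretagnolle--Huber inequality \cite[Thm.~14.2]{ls} says that the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. Therefore
\begin{equation}\label{eq:marks}
\E Q\ge\frac{K\ln(1/(8\delta))}{64\eta^2}.
\end{equation}

Let $Z$ be the number of live marks. Both constructions below have three properties. Everything except the marks is fixed, including the number of facts of each predicate. The answer to a local query depends on at most one cell. Finally, $U(\T)$ is a known multiple of $z_0+Z/t$ or of its reciprocal, for a known $z_0\in[1,2]$.

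By Hoeffding's inequality, $Z/t$ is within $\eta/2$ of its mean with probability at least $1-\delta$. On this event, the utilities under the two hypotheses differ by a factor of at least $\frac{1+\eta/5}{1-\eta/5}>\frac{1+\eps}{1-\eps}$. An estimator thus gives a test, and \eqref{eq:marks} applies. It remains to achieve $K=\Omega(\Gamma/q)$, with a constant depending only on $D$. Let $\kappa=\lfloor\Delta/2\rfloor\ge\Delta/3$.

\emph{Closed rules.} Let $\T$ consist of the chain rule $\rho$ on $D$ variables, and let $o$ be a further predicate. A \emph{block} has layers $0,\dots,D-1$ of $\kappa$ nodes each, with all edges from each layer to the next. Its $\kappa^2$ edges into layer $1$ are cells, labelled $p_1$ if marked and $o$ otherwise. The edges into layer $i\ge2$ are labelled $p_i$ in a live block and $o$ in a dead block.

Give each group $j=\lfloor\kappa^{D-3}/(4Dq)\rfloor\ge1$ blocks of each kind. Then $K=j\kappa^2\ge\kappa^{D-1}/(8Dq)$. Add $u=t\kappa^{D-2}$ isolated copies of the rule pattern. For $q\le1/(4D)$ we have $n=Du+2tjD\kappa\le u/q$. The isolated copies give both $\rho$ and its body frequency at least $u/n\ge q$.

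A live mark creates $\kappa^{D-2}$ groundings of the body and none of $\rho$. A dead mark creates none, because $D\ge3$. So the recall is $u\ln2$ and the precision is $1/(1+Z/t)$.

\emph{Open rules.} Let $\T$ consist of the rules
\[
b_i(X_0)\wedge p_1(X_0,X_1)\wedge\dots\wedge p_D(X_{D-1},X_D)\to h(X_D),\qquad i=1,\dots,s.
\]
A block has layers $0,\dots,D$, each a copy of $\{1,\dots,\kappa\}^D$. An edge labelled $p_i$ goes from $x$ in layer $i-1$ to $y$ in layer $i$ whenever $x$ and $y$ agree outside coordinate $i$. Exactly one directed path then joins each node of layer $0$ to each node of layer $D$. Every node of layer $D$ satisfies $h$.

The live cells are the nodes of layer $0$. The dead cells are equally many isolated nodes, each with a dummy unary fact. A marked cell satisfies $b_1,\dots,b_s$. Put
\[
\gamma=\frac{\kappa^D\ln(1+s)}{\ln(1+s\kappa)}\ge\kappa^{D-1},\qquad
j=\Big\lfloor\frac{\gamma\kappa^{1-D}}{2(D+2)q}\Big\rfloor\ge1,\qquad u=\lceil t\gamma\rceil.
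\]
Give each group $j$ blocks, so that $K=j\kappa^D\ge\gamma\kappa/(4(D+2)q)=\Omega(\Gamma/q)$.

Add $u$ isolated \emph{spiders}. A spider consists of $\kappa$ paths labelled $p_1,\dots,p_D$ that share only their last node. That node satisfies $h$, and each first node satisfies $b_1,\dots,b_s$. For $q\le1/(2(D+2))$ we have $n\le(D+1)u\kappa+(D+2)tK\le u\kappa/q$. A trail from a first node of a spider must follow its path. So all rules and bodies have frequency at least $u\kappa/n\ge q$.

Every precision equals $1$, and the recall is
\[
u\ln(1+s\kappa)+Z\kappa^D\ln(1+s).
\]
This is a known multiple of $z_0+Z/t$ with $z_0=u/(t\gamma)\in[1,2]$. In both constructions all degrees are at most $2\kappa\le\Delta$.
\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Constants may depend on $D$, and we may assume $\eps\le1/20$. It suffices to estimate each ratio $g(\rho)/g(\body\rho)$ and each recall with relative error $O(\eps)$ and probability $0.9$. Medians of $O(\ln(2|\T|/\delta))$ runs, a union bound, \eqref{eq:U} and a rescaling of $\eps$ then give the theorem.

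\emph{Colour-coding.} For a rule with $k$ variables, draw $K=\lceil(D+1)^{D+1}/\eps^2\rceil$ independent uniform maps from $V$ to its variables. A satisfying assignment is \emph{compatible} with such a colouring if it sends each variable to a node of that colour. Compatible assignments are injective, and each grounding is compatible with probability $k^{-k}$.

For a set of $g$ groundings of the rule or its body, let $\tilde g$ be $k^k$ times the average number that are compatible. It is the mean of $K$ independent variables in $[0,k^kg]$ with expectation $g$. So $\E(\tilde g-g)^2\le\eps^2g^2$. Define $\tilde d_\rho(f)$ in the same way, dividing by $\sigma_\rho$.

For $d>0$ and $x\ge0$, concavity gives $|\ln(1+x)-\ln(1+d)|\le|x-d|\ln(1+d)/d$. So replacing $d_\rho$ by $\tilde d_\rho$, for any subset of the rules, turns a recall $R$ into an $\eps$-uncertain quantity $\tilde R$. Each $\tilde g$ or $\tilde R$ has relative error at most $10\eps\le1/2$ with probability $0.99$. We condition on the colourings and assume these events below.

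\emph{Linear conjunctions.} Call a conjunction \emph{linear} if its variables can be ordered $X_0,\dots,X_j$ so that binary atoms join only consecutive variables. The case $j=0$ is handled by a scan. Otherwise, fix a colouring. Let $A_i$ be the $0/1$ matrix of node pairs that have colours $X_{i-1},X_i$ and satisfy all atoms on these two variables. It has at most $m_0=\min(2m,n^2)=n\bar d$ non-zero entries, and is built in time $O(m)$.

The entry $(A_1\cdots A_j)_{xy}$ counts the compatible groundings with ends $x$ and $y$. Sparse matrix--vector products give any one row or column of this product in time $O(m)$. Prefix and suffix products with the all-ones vector give, in time $O(m)$, the total count and the counts through every node and fact. The suffix counts also let us draw a uniform compatible grounding one variable at a time, in time $O(\ln(2m))$ by binary search.

\emph{Precision.} A rule pattern or body is linear, a triangle, or the pattern of a long rule. In the first case we compute $\tilde g$ in time $O(Km)$.

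For a triangle, draw a uniform fact as the image of one fixed binary atom, and a uniform node as the image of the third variable. By Lemma~\ref{lem:mass}, this gives a grounding with probability $g/(mn)\ge q/(4Dm)$. By Chebyshev's inequality, $O(m/(q\eps^2))$ trials suffice.

A long rule has a linear body. Draw uniform pairs consisting of a colouring and a compatible grounding of the body, and test the head. The success probability is $\tilde g(\rho)/\tilde g(\body\rho)=\Omega(P(\rho))=\Omega(1/m)$. So $O(m/\eps^2)$ trials suffice, each taking time $O(\ln(2Km))$.

\emph{Recall for a head without long rules.} Let $e(f)$ be the sum of $\tilde d_\rho(f)$ over the rules of $\T_\alpha$ with linear patterns. We compute it for all $f$ in time $O(Km|\T_\alpha|)$. The other $s'$ rules are triangles, and we are done if $s'=0$. Otherwise let $d'(f)$ be the sum of their exact counts $d_\rho(f)$. Then
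\[
\tilde R=\sum_f\ln(1+e(f))+\sum_f\ln\Big(1+\frac{d'(f)}{1+e(f)}\Big).
\]
We estimate the second sum by Alg.~\ref{alg:batch}, with the head facts as anchors. The probes of a binary fact are the $n$ nodes. The probes of a unary fact at $x$ are the pairs of a neighbour of $x$ and an arbitrary node. Anchors without probes are dropped. In both cases $\sum_fW_f\le2mn$.

A probe completes an assignment for each triangle rule. Its weight is the sum of $1/(\sigma_\rho(1+e(f)))$ over the rules that it grounds, and so lies in $[0,s']$. Lemma~\ref{lem:mass}, applied to the triangle rules alone, gives $\tilde R\ge R/2\ge qn\ln(1+s')/(8D)$. With $\nu=16D/(qn\eps^2)$, Lemma~\ref{lem:batch} bounds the variance by $\eps^2\tilde R^2$.

We evaluate $O(m/(q\eps^2))$ probes in expectation, each in time $O(s')$. The Poisson and logarithmic series variables are drawn by inversion, in time proportional to one plus their value. This completes the case $\ell\le3$.

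\emph{Recall for a head with a long rule.} The head $\alpha$ is binary. So every body in $\T_\alpha$ is linear, with the head variables as its ends. Let $G_{xy}=\ln(1+\sum_\rho\tilde d_\rho(\alpha(x,y)))$ if $\alpha(x,y)$ is a fact, and $G_{xy}=0$ otherwise. The entries sum to $\tilde R$ and are at most $\Lambda=O(\ln(2m|\T|))$.

Take $I=\lceil\log_2\max(1,qn)\rceil$. Lemma~\ref{lem:mass} and $R\ge\ln2$ give $2^I=O(\tilde R)$. By Lemma~\ref{lem:rect}, the mean of $O((\Lambda+1)/\eps^2)$ runs of Alg.~\ref{alg:rect} is accurate enough.

Each run evaluates $I+1$ rectangles and at most $I+1$ rows. The matrix $G$ is determined by $K|\T_\alpha|$ products $A_1\cdots A_j$ with $j\le\ell-1$, and a row costs $O(m)$ per product. It remains to evaluate one product at the head facts in a rectangle. Let $\pi$ and $\pi'$ be the row and column rates, so $\pi\pi'=2^{-I}\le1/(qn)$. In expectation, the rectangle contains at most $m/(qn)$ head facts, and a scan finds them.

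\emph{Rectangles for $\ell\ge5$.} We can compute one row for each head fact in the rectangle. Alternatively, we can compute all kept rows or all kept columns, whichever are fewer; their expected number is at most $n\min(\pi,\pi')\le\sqrt{n/q}$. The better choice takes expected time $O(m\min(\bar d,\sqrt n)/q)$.

\emph{Rectangles for $\ell=4$.} Pad the product with identity matrices to $A_1A_2A_3$. Delete the rows of $A_1$ and the columns of $A_3$ that were not kept. Put $\zeta=\sqrt{m_0\pi'/\pi}$. Write $A_2=A'+A''$, where $A'$ holds the rows with at most $\zeta$ non-zero entries. Each column of $A''$ then has at most $m_0/\zeta$ non-zero entries.

We compute the sparse products $A_1A'$ and $A''A_3$. Apart from $O(m)$, the expected time is proportional to
\[
\pi m_0\zeta+\pi'm_0\cdot\frac{m_0}\zeta=2m_0^{3/2}\sqrt{\pi\pi'}\le4m\sqrt{\bar d/q}.
\]
Each required entry of $(A_1A')A_3+A_1(A''A_3)$ now takes time $O(n)$. This adds $O(m/q)$ in expectation.

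In both cases, multiplying by the numbers of products, rectangles and runs gives the stated time. The last two inequalities of the theorem follow from $\bar d^{\,2}\le(2m/n)\,n$ and $\min(\bar d,\sqrt n)^3\le(2m/n)\,n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bmm}]
Pad the graph so that $r=t^2$ for a large integer $t$. Let $z=t^2$ if $\ell=4$, and $z=t$ otherwise. Partition the vertices once into sets of size $t$, and once into sets of size $z$. Let $Y$ be the whole vertex set. For each of the $t^3/z$ pairs $(X,Z)$ of parts, we decide whether there is a triangle in $X\times Y\times Z$. We use a database with three disjoint pieces, in which facts labelled $p_i$ go from layer $i-1$ to layer $i$.

\emph{The encoding piece.} Layers $0$ and $\ell-1$ each hold $t$ copies of every vertex of $X$. Layers $1,\dots,\ell-4$, if any, each hold one copy of $X$. Layer $\ell-3$ is a copy of $Y$, and layer $\ell-2$ is a copy of $Z$.

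For $i\le\ell-4$, the facts $p_i$ join all copies of the same vertex. For $i\ge\ell-3$, they join all copies of adjacent vertices. The facts $h$ go from layer $0$ to layer $\ell-1$ and join all copies of the same vertex. Nodes in no fact are discarded.

This piece has $O(t^2z)$ facts and at most $t^6z$ groundings of the body. Without a triangle, it has no grounding of $\rho$. With a triangle, at least $t^2$ of its head facts have one.

\emph{The frequency piece.} Add $t^2$ isolated copies of the rule pattern.

\emph{The precision piece.} Add $\ell$ layers with all facts between consecutive layers. Their sizes are $1,t^2,t^2,1$ if $\ell=4$, and $1,\dots,1,t^2,t,t^2,1$ otherwise. Join the first node to the last by $h$. This piece has $O(t^2z)$ facts and at least $t^2z$ of them. It has $g_0\in\{t^4,t^5\}$ groundings of $\rho$, all with the same head.

\emph{The hypotheses hold.} The frequency piece has $\ell t^2$ nodes, and a trail from any of them traces $\rho$. The other pieces have at most $6t^2+O(t)$ nodes. So the frequency is at least $1/3$ for large $t$. Also, $m=\Theta(t^2z)$ and $P(\rho)\ge t^4/(3t^6z)\ge1/(3m)\ge1/(Lm)$.

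\emph{The gap.} The database is layered, so we can compute $g(\body\rho)$ exactly in time $O(m)$. Without a triangle, the utility is the known number
\[
U_0=a_\rho\,\frac{t^2+g_0}{g(\body\rho)}\,\big(t^2\ln2+\ln(1+g_0)\big).
\]
With a triangle, $g(\rho)\ge t^2+g_0$ and the recall is at least $2t^2\ln2+\ln(1+g_0)$. So $U(\{\rho\})\ge\frac32U_0$ for large $t$. An estimate with relative error $1/10$ separates the two cases.

We repeat each estimate $O(\ln r)$ times and take a majority. Since $m^\xi=\Theta(t^3z)$, $\xi-\eta\ge1$ and $m\ge t^3$, the total expected time is
\[
O\Big(\frac{t^3}z\cdot m^{\xi-\eta}\ln r\Big)=O(t^{6-3\eta}\ln r)=O(r^{3-\eta}).\qedhere
\]
\end{proof}

\end{document}
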